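# How long can a Gibbs-type posterior remain undecided?

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Blasi, Lijoi and Prünster (2013) proved that a Gibbs-type posterior collapses to a point mass, right or wrong, when the true distribution $P_0$ is discrete or diffuse and the probability of a new species converges. We determine how much of this survives without these assumptions. For every Gibbs-type prior with positive weights and every $P_0$, the sum of the first $N$ posterior variances is almost surely $O(\sqrt{N\log\log N})$. Hence the posterior concentrates around its mean at all but that many of the first $N$ sample sizes. For every value of the type parameter, this order is attained by a prior with full support, at distributions having finitely many atoms and a diffuse part. The posterior variance vanishes almost surely under all Gibbs-type priors if and only if $P_0$ has finite support. It vanishes in probability under all of them if and only if $P_0$ has finite support or the variance of the number of distinct observations diverges. The general bound fails for species sampling priors outside the Gibbs class.

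*Key words and phrases:* Bayesian nonparametrics, Gibbs-type priors, Law of the iterated logarithm, Missing mass, Posterior concentration, Species sampling.

## 1 Introduction

This paper studies the spread of the posterior distribution under the Gibbs-type priors of Gnedin and Pitman (2005). Let $\tilde p$ be a random probability measure on a complete separable metric space $\mathbb X$, and model the observations as independent draws from $\tilde p$. Suppose that $X^{(n)}=(X_1,\dots,X_n)$ contains $\kappa_n=k$ distinct values $X_1^*,\dots,X_k^*$, in order of appearance, with frequencies $n_1,\dots,n_k$. The prior is of Gibbs type $\sigma<1$, with diffuse prior guess $P^*$, if

$$\mathrm P(X_{n+1}\in\cdot\mid X^{(n)})=\alpha(n,k)P^*+(1-\alpha(n,k))\tilde P_n,\qquad \tilde P_n=\sum_{i=1}^k\frac{n_i-\sigma}{n-\sigma k}\,\delta_{X_i^*},\tag{1}$$

where $\alpha(n,k)=V_{n+1,k+1}/V_{n,k}$ and

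$$V_{1,1}=1,\qquad V_{n,k}=(n-\sigma k)V_{n+1,k}+V_{n+1,k+1}.\tag{2}$$

In all our theorems the weights $V_{n,k}$ are positive. Then (1) fixes a version of the posterior at every sample. We examine this posterior when the data are in fact independent with distribution $P_0$, and write $\mathbb P_0$, $\mathbb E_0$ and $\mathrm{Var}_0$ for their law, expectation and variance.

The structural result on this problem is Theorem 1 of De Blasi, Lijoi and Prünster (2013). It assumes that $P_0$ is discrete or diffuse and that

$$\alpha(n,\kappa_n)\ \text{converges almost surely to a constant }\alpha.\tag{H}$$

Its conclusion is that the posterior converges to a point mass at $\alpha P^*+(1-\alpha)P_0$. Condition (H) identifies the limit of the posterior mean, so the substance of the theorem is that the posterior variance vanishes.

The other results known to us concern particular or regular priors. James (2008), Jang, Lee and Lee (2010) and Franssen and van der Vaart (2022) treat the two-parameter Poisson–Dirichlet process, and the second of these papers also gives consistency criteria for species sampling priors. Zhang and Hu (2022) consider normalized random measures. Linero (2026), extending Freedman and Diaconis (1983), obtains point-mass limits for mixtures of Dirichlet processes at continuous $P_0$ under three tail regimes. None of these works says whether an arbitrary Gibbs-type posterior has to concentrate.

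We measure the spread by

$$v_n=\sup_{0\le f\le1}\mathrm{Var}[\tilde p(f)\mid X^{(n)}],\qquad U_N(\varepsilon)=\#\{n\le N:v_n\ge\varepsilon\},\tag{3}$$

where $f$ is measurable and $\tilde p(f)=\int f\,\mathrm d\tilde p$. Thus $U_N(\varepsilon)$ counts the sample sizes at which the posterior is undecided. Our main result is that, for every Gibbs-type prior and every $P_0$,

$$\limsup_{N\to\infty}\frac{v_1+\dots+v_N}{\sqrt{N\log\log N}}\le C\qquad\text{a.s.},\tag{4}$$

with $C$ depending only on $\sigma$. For every $\sigma$ we also construct a prior and a $P_0$ for which $U_N(\varepsilon)$ reaches the order $\sqrt{N\log\log N}$ almost surely. So (H) cannot be deleted from the theorem above, and (4) is the exact order of what remains when it is.

At a single sample size we prove $\mathbb E_0v_n\le C/(1+\sqrt{\mathrm{Var}_0\kappa_n})$. Over the whole Gibbs class this is sharp, along subsequences, at every $P_0$ with infinite support. It has an unexpected consequence. If $P_0$ has both atoms and a diffuse part, the case excluded above, every Gibbs-type posterior concentrates in probability. If $P_0$ is diffuse, or geometric, some do not.

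Section 2 reduces the problem to the posterior variance of the missing mass. Section 3 proves the upper bounds, and Section 4 constructs priors that attain them. Section 5 contains final comments, and the Appendix supplies the auxiliary proofs.

## 2 Gibbs-type priors and the missing mass

The basic examples are the two-parameter models $Q^\theta$ (Pitman, 1996), for which

$$V^\theta_{n,k}=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{\prod_{i=1}^{n-1}(\theta+i)},\qquad \alpha^\theta(n,k)=\frac{\theta+k\sigma}{\theta+n}.\tag{5}$$

We let $\theta$ range over $\Theta=(0,\infty)$ if $\sigma\ge0$, and over $\Theta=\{|\sigma|,2|\sigma|,\dots\}$ if $\sigma<0$. In the second case $Q^{x|\sigma|}$ has exactly $x$ species, and its weights vanish for $k>x$.

Mixtures of Gibbs-type priors with the same $\sigma$ and $P^*$ are again of Gibbs type. Following De Blasi, Lijoi and Prünster (2013), we call a Gibbs-type prior *genuinely nonparametric* if $\sigma\ge0$, or if $\sigma<0$ and every number of species has positive probability. Such a prior has positive weights. By their Proposition 1 it has full weak support whenever $P^*$ has full support.

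Let $W_n=1-\tilde p(\{X_1,\dots,X_n\})$ be the missing mass. Given a sample with $k$ distinct values, its posterior mean is $\alpha(n,k)$. Put $b=\max(1,1-\sigma)$. In Sections 2 and 3, $C$ denotes constants depending only on $\sigma$.

**Proposition 1.** *For a Gibbs-type prior with positive weights, the posterior variance of $W_n$ is a function $w(n,k)$ of $n$ and $k=\kappa_n$. For $0\le f\le1$,*

$$0\le\mathrm{Var}[\tilde p(f)\mid X^{(n)}]-w(n,k)\,\big(P^*(f)-\tilde P_n(f)\big)^2\le C/n.\tag{6}$$

*In particular, $w(n,\kappa_n)\le v_n\le w(n,\kappa_n)+C/n$. Moreover,*

$$w(n,k)\le\alpha(n,k)-\alpha(n+1,k),\tag{7}$$

$$w(n,k)\le\alpha(n+1,k+1)-\alpha(n,k)+b/n.\tag{8}$$

The proof, in the Appendix, rearranges the two-step prediction calculation of De Blasi, Lijoi and Prünster (2013). Their factor $I(n,k)$ equals $w/[\alpha(1-\alpha)]$. Posterior moments of the missing mass also appear in Arbel, Favaro, Nipoti and Teh (2017), and James (2023) describes the full posterior for $\sigma>0$.

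Whether the next observation is old or new, (7) and (8) give
$$v_n\le|\alpha(n+1,\kappa_{n+1})-\alpha(n,\kappa_n)|+C/n.$$
This recovers $v_n\to0$ under (H), for any $P_0$.

Without (H), we use the fact that the inequalities telescope. Summing (7) over $n$, and the sum of (7) and (8) over $k$, we obtain

$$\sum_{n\ge k}w(n,k)\le1,\qquad\sum_{k=1}^nw(n,k)\le b.\tag{9}$$

Similarly, (8) telescopes along each diagonal on which $n-k$ is constant. A prior can therefore place only a limited amount of variance on any row, column or diagonal of the $(n,k)$ plane. It remains to find how much of it the random path $(n,\kappa_n)$ can collect.

## 3 Posterior concentration without condition (H)

Let $M_n=1-P_0(\{X_1,\dots,X_n\})$ be the true missing mass.

**Theorem 1.** *Consider any Gibbs-type prior with positive weights and any $P_0$.*

(i) *For every $N\ge1$,*
$$\mathbb E_0\sum_{n=N}^{2N-1}v_n\le C\big(1+\sqrt{N\,\mathbb E_0M_N}\big),\qquad\text{and hence}\qquad\mathbb E_0\sum_{n\le N}v_n\le C\sqrt N.$$

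(ii) *The almost sure bound (4) holds.*

(iii) *If $P_0$ is diffuse, then $\sum_{n\le N}v_n\le C(1+\log N)$ almost surely.*

To read this in the weak topology, metrize it by $d(p,p')=\sum_i2^{-i}|p(f_i)-p'(f_i)|$, with suitable continuous $f_i:\mathbb X\to[0,1]$. The posterior expected distance from $\tilde p$ to the predictive distribution (1) is at most $\sqrt{v_n}$. So, almost surely, the $\varepsilon$-ball around (1) has posterior probability at least $1-\varepsilon$ for all but $O(\sqrt{N\log\log N})$ of the sample sizes $n\le N$.

For discrete $P_0$ we have $\mathbb E_0M_N\to0$, and the expected sum in (i) is $o(\sqrt N)$. Call $P_0$ a *power law of index* $\gamma\in(0,1)$ if it is discrete and its $i$th largest mass is asymptotic to a positive multiple of $i^{-1/\gamma}$. Then $\mathbb E_0\kappa_n$ and $\mathrm{Var}_0\kappa_n$ are asymptotic to positive multiples of $n^\gamma$ (Karlin, 1967). Since $N\mathbb E_0M_N\le\mathbb E_0\kappa_N$, the expected sum is $O(N^{\gamma/2})$ in this case.

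**Proof of Theorem 1.** By Proposition 1 we may replace $v_n$ by $w(n,\kappa_n)$. Part (iii) follows by summing (8) along $k=n$.

For the other parts, condition on the whole sequence $(X_k^*)$ of distinct values. Put $m_k=1-P_0(\{X_1^*,\dots,X_k^*\})$, continued by zeros if the sequence is finite. After each discovery, the waiting time to the next one is geometric and independent of the value discovered. So $(\kappa_n)$ is conditionally a Markov chain that moves from $k$ to $k+1$ with probability $m_k$ and otherwise stays at $k$. The sequence $(m_k)$ is nonincreasing.

Let $\mathbb P$ and $\mathbb E$ refer to this chain started from $k_0$ at time $n_0\ge k_0$. We shall prove that, for every $L\ge1$,

$$\mathbb E\sum_{n=n_0}^{n_0+L-1}w(n,\kappa_n)\le C\big(1+\sqrt{Lm_{k_0}}\big).\tag{10}$$

Let $G_k$ be the number of steps in which the chain stays at $k$. For states with $m_k>0$ these variables are independent, with $\mathbb P(G_k=i)=m_k(1-m_k)^i$. Computing the probability that the chain leaves $k$ at time $n$ in two ways gives

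$$m_k\,\mathbb P(\kappa_n=k)=\mathbb P(G_{k_0}+\dots+G_k=d),\qquad d=(n-n_0)-(k-k_0).\tag{11}$$

*States with $m_k\le1/2$.* By (9), state $k$ contributes to (10) at most $\max_n\mathbb P(\kappa_n=k)$, the maximum being over the $L$ times in the sum. For $j\ge1$, let level $j$ consist of the consecutive states $k\ge k_0$ with $2^{-j-1}<m_k\le2^{-j}$. For such a state and $|t|\le\pi$,
$$|\mathbb Ee^{\mathrm itG_k}|^{-2}=1+\frac{4(1-m_k)\sin^2(t/2)}{m_k^2}\ge1+\frac{2\cdot4^jt^2}{\pi^2}.$$
Let $k$ be the $r$th state of level $j$. For $r\ge2$, Fourier inversion in (11) and the inequality $(1+u)^{r/2}\ge1+ru/2$ yield
$$\mathbb P(\kappa_n=k)\le\frac{2^{j+1}}{2\pi}\int_{\mathbb R}\frac{\mathrm dt}{1+r4^jt^2/\pi^2}=\frac{\pi}{\sqrt r}.$$
This bound is trivial for $r=1$.

Reaching the same state requires $r-1$ upward moves from states of level $j$. Hence also $\mathbb P(\kappa_n=k)\le\mathbb P(Y\ge r-1)$, where $Y$ is binomial with parameters $L$ and $2^{-j}$. If $\beta=L2^{-j}\ge1$, level $j$ therefore contributes at most
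$$\sum_{r\le\beta+2}\frac\pi{\sqrt r}+\sum_{r>\beta+2}\mathbb P(Y\ge r-1)\le2\pi\sqrt{\beta+2}+\mathbb E(Y-\beta)_+\le C\sqrt\beta.$$
Level $j$ is empty unless $2^{-j}<2m_{k_0}$, so these levels contribute at most $C\sqrt{Lm_{k_0}}$ in total. The remaining states with $m_k\le1/2$ have $m_k<1/L$. The same comparison, with $Y$ binomial $(L,1/L)$, bounds their total contribution by $\sum_{r\ge1}\mathbb P(Y\ge r-1)=2$.

*States with $m_k>1/2$.* These occur only if $m_{k_0}>1/2$. Put $\Lambda=\sum_{i=k_0}^k(1-m_i)$. The sum in (11) has mean at most $2\Lambda$ and variance at most $4\Lambda$. By the identity
$$\frac m{1-(1-m)z}=\exp\sum_{l\ge1}\frac{(1-m)^l}{l}(z^l-1),$$
it is distributed as a Poisson variable of mean $\Lambda$ plus an independent integer variable. Its point probabilities are thus at most $\Lambda^{-1/2}$.

For $d\ge1$, use this bound when $\Lambda\ge d/4$ and Chebyshev's inequality otherwise. In both cases, and trivially for $d=0$, we get $\mathbb P(\kappa_n=k)\le C/\sqrt{d+1}$.

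The pairs $(n,k)$ with a given $d$ form a diagonal on which $n_0+d\le n<n_0+L$. By (8), the sum of $w$ over it is at most $1+b\sum_{i=d+1}^L1/i$. These states therefore contribute at most
$$\sum_{d=0}^{L-1}\frac C{\sqrt{d+1}}\Big(1+b\sum_{i=d+1}^L\frac1i\Big)\le C\sqrt L.$$
This proves (10). Taking $n_0=L=N$, noting that $m_{\kappa_N}=M_N$, and applying Jensen's inequality gives the first bound in (i). Summation over dyadic intervals gives the second.

For (ii) we use the moment argument of Khas'minskii (1959). Let $H$ be the sum of $w(n,\kappa_n)$ over an interval of at most $L$ times. By (10), its mean is at most $D=C\sqrt L$, whatever the initial time and state. Bound $H^r$ by $r!$ times the sum over nondecreasing $r$-tuples of times, and apply the Markov property starting from the last time. This gives $\mathbb EH^r\le r!D^r$, so $\mathbb Ee^{H/(2D)}\le2$.

Now cut $\{1,\dots,N\}$ into $\ell\le N$ intervals of length at most $L=\lceil N/\ell\rceil$. The Markov property and Markov's inequality give
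$$\mathbb P_0\Big(\sum_{n\le N}w(n,\kappa_n)>4D\ell\Big)\le2^\ell e^{-2\ell}\le e^{-\ell},\qquad 4D\ell\le C\sqrt{N\ell}.$$
Take $N=2^j$ and $\ell=\lceil2\log j\rceil$. The Borel–Cantelli lemma and the monotonicity of the sum in $N$ give (4). □

We turn to a single sample size, and put $s_n=1+\sqrt{\mathrm{Var}_0\kappa_n}$. We need the local limit theorem of Hwang and Janson (2008, Theorem 2.1 and Remark 2.1). For every $P_0$ and $n$ with $\varsigma^2=\mathrm{Var}_0\kappa_n>0$, it gives

$$\sup_k\Big|\mathbb P_0(\kappa_n=k)-\frac1\varsigma\,\phi\Big(\frac{k-\mathbb E_0\kappa_n}\varsigma\Big)\Big|\le\frac{C_0}{\varsigma^2},\tag{12}$$

where $\phi$ is the standard normal density and $C_0$ is an absolute constant.

**Theorem 2.** *Consider any Gibbs-type prior with positive weights, and any $n\ge1$.*

(i) *For every $P_0$, $\ \mathbb E_0v_n\le C/s_n$.*

(ii) *Let $P_0=(1-\lambda)P_d+\lambda P_c$, where $P_c$ is diffuse and $P_d$ is discrete with largest mass $p$. Then $\int_0^1\mathbb E_0v_n\,\mathrm d\lambda\le C/(pn)$.*

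**Proof of Theorem 2.** By Proposition 1 and (9), $\mathbb E_0v_n\le b\max_k\mathbb P_0(\kappa_n=k)+C/n$. Part (i) follows from (12) and $s_n\le2n$.

For (ii), draw $\lambda$ uniformly. The number $i$ of observations coming from $P_d$ is then uniform on $\{0,\dots,n\}$. Also $\kappa_n=n-\rho_i$, where $\rho_i$ counts the repeats among the first $i$ terms of an independent sample from $P_d$. Once $(\rho_i)$ reaches a value, it leaves it no later than the second subsequent appearance of the largest atom. It thus spends an expected time of at most $2/p$ at each value. Hence $\int_0^1\mathbb P_0(\kappa_n=k)\,\mathrm d\lambda\le2/(p(n+1))$ for every $k$, and (9) applies again. □

**Remark 1.** From now on $\lambda$ denotes the mass of the diffuse part of $P_0$, and $\xi_n$ the number of the first $n$ observations that are not atoms of $P_0$. The number of distinct atoms observed is $o(n)$, so $\kappa_n/n\to\lambda$ almost surely.

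The Efron–Stein inequality gives $\mathrm{Var}_0\kappa_n\le n\mathbb E_0M_{n-1}\le n$. In particular, the variance is bounded for a geometric distribution. If $0<\lambda<1$, the covariance of $\kappa_n$ and $\xi_n$ is
$$n\lambda(1-\lambda)\,\mathbb P_0\big(X_1\in\{X_2,\dots,X_n\}\mid X_1\text{ is an atom}\big)\sim n\lambda(1-\lambda).$$
By the Cauchy–Schwarz inequality, $\mathrm{Var}_0\kappa_n$ is then of exact order $n$. So at such a $P_0$, every Gibbs-type posterior has standard deviation $O_{\mathbb P_0}(n^{-1/4})$. □

## 4 Priors that attain the bounds

We say that $(\sigma,P_0)$ satisfies (A) if either $P_0$ is not discrete, or $\sigma<0$ and $P_0$ has infinitely many atoms.

**Theorem 3.** *Fix $\sigma<1$ and a diffuse $P^*$. In each of the following cases there are a genuinely nonparametric Gibbs-type prior of type $\sigma$ and an $\varepsilon>0$ with the stated property.*

(i) *Let $0<\lambda<1$. For every $P_0$ with finitely many atoms and diffuse mass $\lambda$,*
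$$\limsup_N\frac{U_N(\varepsilon)}{\sqrt{N\log\log N}}>0\quad\text{a.s.},\qquad\liminf_N\frac{\mathbb E_0U_N(\varepsilon)}{\sqrt N}>0.$$

(ii) *Let $\sigma<0$ and let $P_0$ be a given power law of index $\gamma$. Then $\limsup_N N^{-\gamma/2}\,\mathbb E_0U_N(\varepsilon)>0$.*

(iii) *Let $P_0$ be given and let (A) hold. Then $U_N(\varepsilon)\to\infty$ almost surely. If $P_0$ is not discrete, then $\liminf_NU_N(\varepsilon)/\log N>0$ almost surely.*

(iv) *Let $P_0$ and an infinite set of sample sizes be given, and let (A) hold. Then $\mathbb P_0(v_n\ge\varepsilon/s_n)\ge1/2$ for infinitely many $n$ in that set.*

Since $\sum_{n\le N}v_n\ge\varepsilon U_N(\varepsilon)$, parts (i)–(iii) match the orders $\sqrt{N\log\log N}$, $\sqrt N$, $N^{\gamma/2}$ and $\log N$ obtained from Theorem 1. Part (iv) matches Theorem 2(i).

**Corollary 1.** *Fix $P_0$, and consider all Gibbs-type priors with positive weights.*

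(a) *$v_n\to0$ almost surely under all of them if and only if $P_0$ has finite support.*

(b) *$v_n\to0$ in probability under all of them if and only if $P_0$ has finite support or $\mathrm{Var}_0\kappa_n\to\infty$.*

**Proof.** If the support is finite, $\kappa_n$ is eventually constant and (9) gives $v_n\to0$. Otherwise (A) holds for any $\sigma<0$, and Theorem 3(iii) gives (a). For (b), use Theorem 2(i) if $s_n\to\infty$. If not, use Theorem 3(iv) along a subsequence on which $s_n$ is bounded. □

**Remark 2.** All the lower bounds are proved for $w(n,\kappa_n)$, and they are visible in the weak topology when $P_0\ne P^*$. Indeed, $\tilde P_n$ converges weakly, almost surely, to $(P_0-\sigma\lambda P_c)/(1-\sigma\lambda)$, where $\lambda P_c$ is the diffuse part of $P_0$. This limit either has atoms or equals $P_0$, so it differs from $P^*$. By (6), there is a fixed continuous $f$ for which the posterior variance of $\tilde p(f)$ is eventually at least a constant times $w(n,\kappa_n)$. □

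Our priors are assembled from *blocks*, by which we mean finite mixtures $B=\sum_\theta\omega_\theta Q^\theta$. We specify the $\omega_\theta$ only up to normalization. Below, $c$ and $C$ are positive constants that may depend on the fixed ingredients of a construction, but not on its scale $N$.

At $(n,k)$ the posterior weights of the components are proportional to $\omega_\theta V^\theta_{n,k}$. Write $V^B$ and $w^B$ for the weights and the missing-mass variance of a block. Suppose two groups of components each have posterior probability at least $q$, and their values of $\alpha^\theta(n,k)$ are separated by $\Delta$. The law of total variance gives

$$w^B(n,k)\ge q^2\Delta^2.\tag{13}$$

Separation will come from the identity

$$\alpha^{\theta'}(n,k)-\alpha^\theta(n,k)=\frac{(n-\sigma k)(\theta'-\theta)}{(\theta+n)(\theta'+n)}.\tag{14}$$

The next lemma, proved in the Appendix, joins blocks into one prior. The idea of letting successive parts of a prior dominate at successive scales goes back to Freedman (1963). For the iterated logarithm we need the scales to be close together, and case (b) allows geometric growth.

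**Lemma 1.** *Fix $\sigma<1$ and $A\ge2$. There is $R_0$ with the following property. Let $N_1<N_2<\cdots$ be integers and let $B_j$ be blocks supported on $\theta\le AN_j$. Let $T_j$ be sets of pairs $(n,k)$ with $N_j\le n\le2N_j$, $k\le n$ and $V^{B_j}_{n,k}>0$. Assume one of the following for all $j\ge2$:*

(a) *$\sigma<0$, and $k>AN_{j-1}/|\sigma|$ on $T_j$;*

(b) *$N_j\ge R_0N_{j-1}$, and $\min(k,\theta,\theta+k\sigma)\ge N_j/A$ for all $(n,k)\in T_j$ and all $\theta$ in $B_j$.*

*Then some genuinely nonparametric prior of type $\sigma$ satisfies $w\ge\frac14w^{B_j}-e^{-N_j}$ on $T_j$ for all large $j$.*

We also need an expansion of (5). For $\lambda\in[0,1]$ put
$$F(t,x)=\int_0^{\lambda x}\log(t+\sigma u)\,\mathrm du-\int_0^x\log(t+u)\,\mathrm du.$$
Let $[y]$ denote a point of $\Theta$ nearest to $y>0$. Comparing sums with integrals gives

$$\log V^{[Nt]}_{n,k}=(k-n)\log N+NF(t,n/N)+O(1+|k-\lambda n|).\tag{15}$$

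This holds uniformly for $N\le n\le2N$ and bounded $t$, provided $t$, $t+\sigma k/N$ and $t+\sigma\lambda n/N$ are bounded below by a positive constant. Furthermore $\partial_xF(t,x)=g(t/x)-(1-\lambda)\log x$, where

$$g(z)=\lambda\log(z+\sigma\lambda)-\log(z+1),\qquad g'(z)=\frac{\lambda(1-\sigma)-(1-\lambda)z}{(z+\sigma\lambda)(z+1)}.\tag{16}$$

**4.1. A persistent tie: proof of Theorem 3(i).** Berk (1966) observed that the posterior log-odds of two equally wrong models behave as a random walk. Here the fit of each $Q^\theta$ changes with $n$, so a tie between two fixed components does not last. We let one component that predicts too many new species compete against a relay of components that predict too few. The relay is tuned to preserve the tie for a time proportional to $N$.

Put $z_0=\lambda(1-\sigma)/(1-\lambda)$. Both $z_0$ and $z_0+\sigma\lambda=\lambda(1-\sigma\lambda)/(1-\lambda)$ are positive. By (16), $g$ increases to the left of $z_0$ and decreases to its right. Fix a small $\eta\in(0,1)$ and set $t_+=(1+2\eta)z_0$.

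For $x\in[1,1+\eta]$ we have $t_+/x>z_0$. There is a unique $z(x)<z_0$ near $z_0$ with $g(z(x))=g(t_+/x)$. The function $z(x)$ is increasing, and hence so is $\tau(x)=xz(x)$. Also $\tau(x)<t_+-\eta z_0$. As $\eta\to0$, both $t_+$ and $\tau(x)$ tend to $z_0$ uniformly, so (15) applies to them when $k-\lambda n=o(N)$.

For $x,y\in[1,1+\eta]$ let $D_y(x)=F(\tau(y),x)-F(t_+,x)$. Then
$$D_y'(x)=g(\tau(y)/x)-g(t_+/x).$$
If $x<y$, the point $\tau(y)/x$ lies between $z(x)$ and $t_+/x$, so $D_y'(x)>0$. If $x>y$, it lies below $z(x)$, so $D_y'(x)<0$. Hence

$$D_y(x)\le D_y(y).\tag{17}$$

Define a block by giving weight 1 to $\theta_+=[Nt_+]$ and, for each integer $m\in[N,(1+\eta)N]$, weight $\exp\{-ND_{m/N}(m/N)\}$ to $\theta_m=[N\tau(m/N)]$. Take $n\in[N,(1+\eta)N]$ and $k=\lfloor\lambda n\rfloor$. By (15), the posterior odds of component $m$ against $\theta_+$ are
$$\exp\big\{N[D_{m/N}(n/N)-D_{m/N}(m/N)]+O(1)\big\}.$$
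By (17) these odds are at most $C$ for every $m$, and they are at least $c$ for $m=n$. The odds of the whole relay against $\theta_+$ thus lie in $[c,CN]$.

Raising $k$ by one multiplies the latter odds by a weighted average of the ratios $(\theta_m+k\sigma)/(\theta_++k\sigma)$. For $|k-\lambda n|\le\sqrt N$ and large $N$, these ratios lie in $[c,1-c]$. So there is an integer $k_n=\lambda n+O(\log N)$ at which the odds lie in $[c,1]$. By (13) and (14), $w^B(n,k_n)\ge c$.

Apply Lemma 1(b) with $N_j=R^j$, for a large integer $R$ and $j$ starting from a large value. We obtain a prior and an $\varepsilon>0$ such that
$$w(n,k_n)\ge\varepsilon\qquad\text{for } N_j\le n\le(1+\eta)N_j\text{ and all large }j.$$

If $P_0$ has $h$ atoms, then $\kappa_n=\xi_n+h$ once all of them have appeared. This happens almost surely, and it fails at time $n$ with exponentially small probability. The de Moivre–Laplace theorem gives $\mathbb P_0(\kappa_n=k_n)\ge c/\sqrt n$, so $\mathbb E_0U_{2N_j}(\varepsilon)\ge c\sqrt{N_j}$. The geometric spacing of the $N_j$ yields the assertion about expectations.

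By Lemma 2 in the Appendix, applied with $l_n=k_n-h$, almost surely $U_{2N_j}(\varepsilon)\ge c\sqrt{N_j\log j}$ for infinitely many $j$. Since $\log\log N_j\sim\log j$, this proves (i). □

**4.2. Power laws: proof of Theorem 3(ii).** Let $\mu(n)=\mathbb E_0\kappa_n$. For each integer $k\in(\mu(N),\mu(2N)]$, let $n(k)$ be the least $n$ with $\mu(n)\ge k$. There are at least $cN^\gamma$ such $k$. On $[N,2N]$ the increments of $\mu$ are at most $\mu(N)/N\le CN^{\gamma-1}$. Hence, for large $N$,
$$0\le\mu(n(k))-k\le1,\qquad n(l)-n(k)\ge cN^{1-\gamma}(l-k)\quad\text{for }l>k.$$

Give weight 1 to the model with $N$ species. For each such $k$, give weight $V^{N|\sigma|}_{n(k),k}/V^{k|\sigma|}_{n(k),k}$ to the model with $k$ species. At $(n(k),k)$ the models with fewer than $k$ species are excluded, and those with $k$ and $N$ species are equally probable. By (5), the odds of $l$ species against $N$ species, for $k<l\le\mu(2N)$, are
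$$\prod_{i=k}^{l-1}\frac{N-i}{l-i}\prod_{m=n(k)}^{n(l)-1}\frac{l|\sigma|+m}{N|\sigma|+m}\le\big(Ne^{-cN^{1-\gamma}}\big)^{l-k}.$$
Their sum over $l$ tends to zero. The models with $k$ and $N$ species have $\alpha^\theta=0$ and $\alpha^\theta\ge c$ respectively, so (13) gives $w^B(n(k),k)\ge c$.

By (12), $\mathbb P_0(\kappa_{n(k)}=k)\ge cN^{-\gamma/2}$. The expected number of visits to these pairs is therefore at least $cN^{\gamma/2}$. Lemma 1(a), along a sufficiently sparse sequence $N_j$, completes the proof. □

**4.3. Two-point blocks: proof of Theorem 3(iii).** For each $\lambda\in[0,1]$, (16) shows that $g$ is eventually strictly monotone. Choose $t_2>t_1>1+2|\sigma|$ so that it is strictly monotone on $[t_1/2,\infty)$. Then $D(x)=F(t_2,x)-F(t_1,x)$ is strictly monotone on $[1,2]$.

Give weights 1 and $e^{-ND(3/2)}$ to $[Nt_1]$ and $[Nt_2]$. By (15) and Remark 1, the posterior log-odds along the data are almost surely
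$$N\{D(n/N)-D(3/2)\}+o(N),\qquad N\le n\le2N.$$
For large $N$ they have opposite signs at the two endpoints. Each observation changes them by a bounded amount, because both values of $\alpha^\theta$ are bounded away from 0 and 1. They are therefore bounded in absolute value at some $n\in[N,2N]$, and there $w^B(n,\kappa_n)\ge c$ by (13) and (14).

If $\lambda>0$, apply Lemma 1(b) with geometric $N_j$, letting $T_j$ consist of all pairs with $k\ge\lambda N_j/2$. If $\lambda=0$, then $\sigma<0$ and $\kappa_n\to\infty$. Choose $N_j$ so that $\mathbb P_0(\kappa_{N_j}\le AN_{j-1}/|\sigma|)\le2^{-j}$, and apply Lemma 1(a) and the Borel–Cantelli lemma. In both cases, almost surely, $[N_j,2N_j]$ contains an $n$ with $v_n\ge\varepsilon$ for all large $j$. □

**4.4. Gaussian blocks: proof of Theorem 3(iv).** Put $s=s_N\le2\sqrt N$ and $k_0=\lfloor\mathbb E_0\kappa_N\rfloor$. By Chebyshev's inequality, $|\kappa_N-k_0|\le2s$ with probability at least $3/4$. With $t=e^3(1+2|\sigma|)$, define
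$$\theta_i=\big[Nte^{i/\sqrt s}-k_0\sigma\big],\qquad i\in\mathbb Z,\quad|i|\le2\sqrt s+1.$$
Then $N\le\theta_i+k\sigma\le CN$ for $0\le k\le N$. Choose the block so that the posterior weights at $(N,k_0)$ are proportional to $e^{-i^2/2}$.

For $|k-k_0|\le2s$ we have
$$V^{\theta_i}_{N,k+1}/V^{\theta_i}_{N,k}=\theta_i+k\sigma=Nt\exp\{i/\sqrt s+O(s/N)\}.$$
Since $s^2\le4N$, the posterior weights at $(N,k)$ are proportional to $\exp\{-(i-y)^2/2+O(1)\}$, where $y=(k-k_0)/\sqrt s$. The components $\lfloor y\rfloor$ and $\lfloor y\rfloor+1$ thus have probabilities at least $c$. By (14), their values of $\alpha^\theta$ differ by at least $c/\sqrt s$ for large $N$. Hence $w^B(N,k)\ge c/s$.

Choose a sparse sequence $N_j$ in the given set. Let $T_j$ consist of these pairs $(N_j,k)$, subject to $k\ge\lambda N_j/2$ if $\lambda>0$, and to $k>AN_{j-1}/|\sigma|$ if $\lambda=0$. We can arrange that $(N_j,\kappa_{N_j})\in T_j$ with probability at least $1/2$. Lemma 1 then gives (iv). □

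**4.5. A species sampling prior that never decides.** The Gibbs structure is needed in Theorem 1. Let $Q'$ be the law of $\frac14\delta_{Y_1}+\frac14\delta_{Y_2}+\frac12p'$. Here $Y_1,Y_2\sim P^*$ and $p'$ are independent, and $p'$ is the two-parameter process with $\sigma=1/2$, $\theta=0$ and prior guess $P^*$. Mix $Q'$ in equal parts with the Dirichlet process with parameter measure $P^*$. The result is a species sampling prior, with full weak support if $P^*$ has full support. We use the usual version of its posterior (Pitman, 1996).

Take $P_0=\frac12\delta_{x_0}+\frac12P^*$. A large sample consists of copies of $x_0$ and $r\sim n/2$ singletons. Its partition has probability at least $4^{-n}$ under $Q'$, and at most $1/r!$ under the Dirichlet process. So the posterior probability of $Q'$ tends to one. Under $Q'$, some atom of mass $1/4$ is either unseen or a singleton.

Fix a set $E$ with $P^*(E)=1/2$. Condition on the mass of $x_0$, on the unseen masses, and on the unordered singleton masses $a_1,\dots,a_r$. The unseen locations are then independent draws from $P^*$. Independently of them, the $a_i$ are allocated to the singletons by a uniform permutation.

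An unseen atom of mass $1/4$ makes the conditional variance of $\tilde p(E)$ at least $1/64$. If instead some $a_i=1/4$, that variance is at least
$$\frac{r}{r-1}\,q(1-q)\sum_i(a_i-\bar a)^2\ge q(1-q)\Big(\frac1{16}-\frac1r\Big),$$
where $q\to1/2$ is the fraction of singletons in $E$. Thus $\liminf_nv_n\ge1/64$ almost surely, and the sum in (4) grows linearly.

## 5 Concluding remarks

Convergence of a posterior to a point mass combines two facts: its centre converges, and its spread vanishes. For Gibbs-type priors the second holds automatically along a set of sample sizes of density one. One might hope to choose the weights so that, whenever the prediction is poor, the posterior stays wide enough to reveal it. Theorem 1 shows that such a warning can appear at only $O(\sqrt{N\log\log N})$ of the first $N$ sample sizes.

The extremal prior of Section 4.1 is tuned to $\lambda$, and this is unavoidable. For a fixed prior, $P_d$ and $P_c$, Theorem 2(ii) makes $\sum_{n\ge2}\mathbb E_0v_n/\log^2n$ finite for almost every $\lambda$. The expected sum of the first $N$ variances is then $o(\log^2N)$.

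We have not determined the best constant in (4). Our lower bounds at purely discrete $P_0$ use $\sigma<0$, and we do not claim that the upper bounds are sharp there when $\sigma\ge0$.

## Appendix

**A.1 Proof of Proposition 1.** All expectations here are conditional on $X^{(n)}$, and $\alpha=\alpha(n,k)\in(0,1)$. Call a future observation old if its value occurs in $X^{(n)}$, and new otherwise. The probability that $X_{n+2}$ repeats a new value $X_{n+1}$ is
$$\delta=\frac{(1-\sigma)\big(1-\alpha(n+1,k+1)\big)}{n+1-\sigma(k+1)}\le\frac bn.$$
The events "old, then new" and "both new" give
$$\mathrm E[W_n(1-W_n)]=(1-\alpha)\,\alpha(n+1,k),\qquad\mathrm E[W_n^2]=\alpha\{\alpha(n+1,k+1)+\delta\}.$$
Consequently
$$w(n,k)=(1-\alpha)\{\alpha-\alpha(n+1,k)\}=\alpha\{\alpha(n+1,k+1)-\alpha+\delta\}.$$
Both expressions in braces are nonnegative, so (7) and (8) follow.

Next put $a=P^*(f)$, $\tilde a=\tilde P_n(f)$ and $z=n-\sigma k$. We compute $\mathrm E[\tilde p(f)^2]=\mathrm E[f(X_{n+1})f(X_{n+2})]$ from (1). Given that both observations are old, they equal $(X_i^*,X_j^*)$ with probability $(n_i-\sigma)(n_j-\sigma+1_{\{i=j\}})/(z(z+1))$. The cases of two, one and no old observations contribute, respectively,
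$$\mathrm E[(1-W_n)^2]\Big(\tilde a^2+\frac{\mathrm{Var}_{\tilde P_n}f}{z+1}\Big),\qquad2\,\mathrm E[W_n(1-W_n)]\,a\tilde a,\qquad\mathrm E[W_n^2]\,a^2+\alpha\delta\,\mathrm{Var}_{P^*}f.$$
Subtracting $(\alpha a+(1-\alpha)\tilde a)^2$ leaves
$$\mathrm{Var}[\tilde p(f)]=w(n,k)(a-\tilde a)^2+\alpha\delta\,\mathrm{Var}_{P^*}f+\frac{\mathrm E[(1-W_n)^2]}{z+1}\mathrm{Var}_{\tilde P_n}f.$$
Since $z\ge n\min(1,1-\sigma)$, this proves (6). The indicator of the observed values has $|a-\tilde a|=1$, which gives $v_n\ge w(n,k)$. □

**A.2 Proof of Lemma 1.** We first build a mixture in which the $j$th component has posterior probability at least $1/2$ on $T_j$, for all large $j$.

In case (a), earlier blocks have zero likelihood on $T_j$. Choose $c_j\in(0,2^{-j}]$ successively so that $c_jV^{B_j}\le2^{-j}c_iV^{B_i}$ on $T_i$ for all $i<j$. The normalization of $\sum_jc_jB_j$ has the required property.

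In case (b) with $\sigma>0$, the blocks must first be truncated. We recall the following facts (Pitman, 1996, Corollary 20; Pitman, 2006, Section 3.3). Under $Q^\theta$, the diversity $S=\lim_n\kappa_n/n^\sigma$ is a function of the masses of $\tilde p$, and
$$\mathrm E[S^p]=\frac{\Gamma(\theta)\,\Gamma(\theta/\sigma+p)}{\Gamma(\theta/\sigma)\,\Gamma(\theta+p\sigma)},\qquad p>-\theta/\sigma.$$
Given a sample with $k$ distinct values, $S=W_n^\sigma S'$. Here $W_n$ is beta with parameters $\theta+k\sigma$ and $n-k\sigma$, and $S'$ is an independent diversity with parameter $\theta+k\sigma$. Hence

$$\mathrm E[S^p\mid n,k]=\frac{\Gamma(\theta+n)\,\Gamma(\theta/\sigma+k+p)}{\Gamma(\theta+n+p\sigma)\,\Gamma(\theta/\sigma+k)},\qquad p>-\theta/\sigma-k.\tag{18}$$

The posterior law of $S$ depends only on $(n,k)$. Restricting $Q^\theta$ to $\{S\le a\}$ therefore preserves the Gibbs form, and multiplies $V^\theta_{n,k}$ by $Q^\theta(S\le a\mid n,k)$.

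For $\sigma>0$, let $B_j'$ be the unnormalized restriction of $B_j$ to $\{S\le a_j\}$, where $a_j=2e(A/\sigma+3)N_j^{1-\sigma}$. For $\sigma\le0$, let $B_j'=B_j$. We use the normalization of $\sum_je^{-N_j}B_j'$.

Fix $(n,k)\in T_j$, and write $N=N_j$ and $u=N^{k-n}$. Constants below depend only on $\sigma$ and $A$. We use $m!\ge N^me^{-N}$, and $\log(x/2)\le\Gamma'(x)/\Gamma(x)\le\log x$ for $x\ge1$.

*The current block.* For $\theta$ in $B_j$, (5) gives
$$V^\theta_{n,k}\ge\frac{(N/A)^{k-1}}{((A+2)N)^{n-1}}\ge e^{-CN}u.$$
If $\sigma>0$, then (18) with $p=N$ gives

$$Q^\theta(S>a_j\mid n,k)\le\Big(\frac{(A/\sigma+3)N}{a_j(N/2)^\sigma}\Big)^N\le e^{-N}.\tag{19}$$

So the $j$th term contributes at least $e^{-CN}u$ to the unnormalized weight at $(n,k)$.

*Later blocks.* By (2), any Gibbs weights satisfy $V_{n,k}\prod_{i=k}^{n-1}(i-\sigma k)\le V_{k,k}\le1$. The product is at least $\min(1,1-\sigma)^n(n-k)!$, so $V_{n,k}\le e^{CN}u$. The later terms thus contribute at most $2e^{-R_0N+CN}u$ in total.

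*Earlier blocks.* For $i<j$, every $\theta$ in $B_i$ is at most $AN/R_0$. If $\sigma\le0$, then
$$V^\theta_{n,k}\le\theta^{k-1}/(n-1)!\le e^{CN}R_0^{-(k-1)}u.$$
If $\sigma>0$, then (18) with $p=1-k$ gives
$$Q^\theta(S\le a_i\mid n,k)\le\frac{\big(a_i(\theta+n)^\sigma\big)^{k-1}}{(k-1)!}\le e^{CN}R_0^{-(1-\sigma)(k-1)},$$
which we multiply by $V^\theta_{n,k}\le e^{CN}u$. For large $j$ we have $k-1\ge N/(2A)$. Since $\sum_ie^{-N_i}\le1$, the earlier terms contribute at most $e^{CN}R_0^{-cN}u$.

For $R_0$ large enough, the $j$th term therefore outweighs all the others together.

If $\sigma<0$, in either case, we still have to charge every number of species $x$. The least $k$ occurring in $T_j$ tends to infinity, so $V^{x|\sigma|}$ is positive at only finitely many points of $\bigcup_jT_j$. Add $Q^{x|\sigma|}$ with a weight in $(0,2^{-x}]$, so small that at these points its contribution is at most $2^{-x}$ times that of the existing mixture. The $j$th component then retains posterior probability at least $1/4$ on $T_j$.

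Finally, on $T_j$ the posterior of the $j$th component is that of $B_j$, conditioned on an event of probability at least $1-e^{-N}$ by (19). For $\sigma\le0$ this event is the whole space. For every $t\in[0,1]$ it follows that
$$\mathrm E[(W_n-t)^2\mid X^{(n)}]\ge\tfrac14\big(w^{B_j}(n,k)-e^{-N}\big).$$
Taking $t=\alpha(n,k)$ proves the lemma. □

**A.3 A random walk estimate.**

**Lemma 2.** *Let $\xi_n$ be the partial sums of independent Bernoulli variables with parameter $\lambda\in(0,1)$. Let $0<\eta<1$ and $N_j=R^j$, where the integer $R$ is large enough in terms of $\lambda$. Let $l_n=\lambda n+O(\log n)$ be integers. Then there is $c>0$ such that, almost surely, for infinitely many $j$,*
$$\#\{n\in[N_j,(1+\eta)N_j]:\xi_n=l_n\}\ge c\sqrt{N_j\log j}.$$

**Proof.** Put $Z_n=\xi_n-\lambda n$, $\ell=\lfloor\delta\log j\rfloor$ and $L=\lfloor\eta N_j/\ell\rfloor$, with $\delta>0$ to be chosen. Consider $\ell$ consecutive windows $(m,m+L]$, the first starting at $m=N_j$. For one window, let $H$ be the number of $n\in(m+L/4,m+L/2]$ with $\xi_n=l_n$, multiplied by the indicator of $|Z_{m+L}|\le\sqrt L$.

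Condition on a past with $|Z_m|\le\sqrt L$. Since $\log N_j=o(\sqrt L)$, the local central limit theorem gives each hit a probability of at least $c/\sqrt L$. Given a hit, the terminal condition has probability at least $c$. Thus $\mathbb EH\ge c\sqrt L$. Two hits at times $n\le n'$ have probability at most $C/\sqrt{L(1+n'-n)}$, so $\mathbb EH^2\le CL$.

By the Paley–Zygmund inequality, $H\ge\rho\sqrt L$ with conditional probability at least $\rho$, where $\rho\in(0,1)$ depends only on $\lambda$. Call such a window successful. A successful window ends with $|Z|\le\sqrt L$, so the estimate can be iterated. Choose $\delta$ so that $\rho^\ell\ge j^{-1/3}$.

By the classical law of the iterated logarithm, almost surely $|Z_{2N_{j-1}}|\le2\sqrt{N_{j-1}\log j}$ for all large $j$. The local de Moivre–Laplace approximation is uniform for deviations $o(n^{2/3})$. On this event it bounds the conditional probability of $|Z_{N_j}|\le\sqrt L$ below by
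$$c\sqrt{L/N_j}\;j^{-C/R},$$
with $C$ depending only on $\lambda$. If $R$ is large, this exceeds $j^{-1/3}$ for large $j$.

Given the past up to time $2N_{j-1}$, all $\ell$ windows are therefore successful with probability at least $j^{-2/3}$, for all large $j$. By Lévy's conditional Borel–Cantelli lemma this happens infinitely often. Each time, there are at least $\rho\ell\sqrt L\ge c\sqrt{N_j\log j}$ hits. □
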